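\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Finite-Time Guarantees of Log-Linear Learning for Cooperative Tasks with Time Windows: Noise as a Substitute for Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the plans that log-linear learning (LLL) produces in polynomially many rounds when robots must cooperate to serve tasks with time windows. The Nash equilibria of this problem can be arbitrarily poor. We show that, in games with a monotone potential, noisy unilateral updates also exhaust the gains available to coalitions, up to a truncation level that governs the running time. Consider $n$ robots with at most $M$ actions each, tasks that need at most $k$ robots simultaneously, and stations that each hold at least $k$ robots and a fixed fraction of the team. Let $H_k$ be the $k$th harmonic number, and let the noise be matched to the scale of the optimum. With marginal contribution utilities, LLL comes arbitrarily close to the fraction $1/(1+kH_k)$ of the optimal value in $nM^{O(1)}$ rounds from any initial plan. The exponent depends on $k$, the accuracy, and the station fraction. When the action sets can be prescribed arbitrarily, this constant is exact: from a worst-case initial plan, doing better takes exponentially many rounds at every fixed noise level. With Shapley utilities and stations of size $\Omega(k^2\log k)$, the time-averaged guarantee becomes $1/(H_k+5)$, whereas exceeding $1/H_k$ is NP-hard for prescribed action sets. Finally, for arbitrary monotone task values, suitably tuned LLL is near-optimal after $O(n)$ rounds if the episode length and the station sizes are bounded and the optimal value per robot is comparable to the value that one trajectory can visit.
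\end{abstract}

\section{Introduction}

Teams of mobile robots often face tasks that no member can complete alone, such as lifting a heavy object or imaging a site from several viewpoints at once. When these tasks have time windows, the robots must agree on their trajectories before they depart. A distributed planner is then useful only if it finds a good joint plan in the time available.

Yaz{\i}c{\i}o\u{g}lu, Bhat, and Aksaray \cite{YBA} formulated this \emph{distributed task execution} (DTE) problem as a potential game whose actions are trajectories. They showed that its price of anarchy is unbounded, already for two robots at one station, and they bounded it for a single station when every task needs only one robot for one step. For cooperative tasks they proposed log-linear learning (LLL) \cite{Blume}, which is optimal in the limit of infinitely many rounds and vanishing noise. In their simulations LLL finds good plans within a few hundred rounds, but they prove no finite-time guarantee.

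Existing convergence results do not supply one. For general potential games, the bound of Maddux, Ouhamma, and Kamgarpour \cite{Maddux} is exponential in the number of agents. For interchangeable agents, variants of LLL converge in time nearly linear or polynomial in the number of agents, but exponential in the number of actions \cite{ShahShin,Borowski,Maddux}. This is prohibitive when the actions are trajectories. Other results use the structure of congestion games \cite{Asadpour,Kleer} or network coordination games \cite{Montanari,HRT}. A separate line of work avoids poor equilibria by letting groups of agents deviate together \cite{Bachrach,Ferguson}, which requires the groups to optimize jointly.

In this paper, we determine how much value LLL secures in polynomially many rounds without any joint moves. Our main tool is a bound on its \emph{coalitional regret} (Theorem~\ref{thm:regret}). We apply it to \emph{convoys}, i.e., groups of robots that leave one station along the same trajectory. Let there be $n$ robots with at most $M$ actions each, and let the noise be a small constant times $f^*/(n\ln M)$, where $f^*$ is the optimal value. In the first two results below, the tasks have one of the two threshold forms used in the simulations of \cite{YBA}, the thresholds are at most a constant $k$, and each station holds a fixed fraction of the team. The fractions of $f^*$ are attained up to an arbitrarily small constant.

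\begin{enumerate}
\item Suppose that each station has at least $k$ robots. In the game of \cite{YBA}, LLL secures a constant fraction of $f^*$ with high probability after $nM^{O(1)}$ rounds. For tasks that require simultaneous service, the fraction is $1/(1+kH_k)$ (Theorem~\ref{thm:mc}). For prescribed action sets and worst-case initial plans, no fixed noise level guarantees more within $n^n$ rounds (Theorem~\ref{thm:trap}).
\item Suppose that each station has at least $9k^2(H_k+3)$ robots. With Shapley utilities, LLL secures the fraction $1/(H_k+5)$ on average over $nH_nM^{O(1)}$ rounds (Theorem~\ref{thm:sh}). For prescribed action sets and $k\ge2$, exceeding $1/H_k$ is NP-hard (Theorem~\ref{thm:hard}). In that setting, the approximation factor of LLL is within an additive constant of the best that a centralized polynomial-time planner can achieve, unless $\mathrm P=\mathrm{NP}$.
\item Suppose that the episode length and the station sizes are bounded, and that $f^*/n$ is comparable to the value that one trajectory can visit. Then LLL is near-optimal after $O(n)$ rounds for arbitrary monotone task values (Theorem~\ref{thm:local}).
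\end{enumerate}

The positive results apply, in particular, to the minimal action sets of \cite{YBA}. The two lower bounds use action sets chosen for the purpose, and we do not claim them for the minimal sets.

The closest work in technique is that of Liu, Mohanty, Raghavendra, Rajaraman, and Wu \cite{Liu}. They analyze slowly mixing Markov chains through entropy dissipation, an idea that goes back to Holley \cite{Holley}, and they pass from single-site updates to larger moves when the relevant conditional distributions mix rapidly. We use the same entropy step. Our conditional distributions need not mix rapidly, because one task can be worth much more than the noise level. We handle this by truncating the potential before making a comparison of Holley--Stroock type \cite{HS}. Our inequalities for convoys are a form of coalitional smoothness \cite{Bachrach,Ferguson} in which the whole group copies one optimal trajectory.

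Section~\ref{sec:prob} states the problem, and Section~\ref{sec:prelim} gives the game-theoretic background. Section~\ref{sec:design} describes the games and analyzes convoys. Section~\ref{sec:learn} proves the guarantees and the lower bounds. Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $H_k=\sum_{d=1}^k1/d$, with $H_0=0$. Relative entropy is denoted by $\KL$.

\subsection{Formulation}
We use the model of \cite{YBA}. The robots $R=[n]$ move on a two-dimensional grid with obstacles during an episode of $T$ steps. In one step, a robot stays in place or moves to a free cell among its eight neighbors. Stations are distinct cells. Station $s$ holds a set $R_s$ of $n_s\ge1$ robots, whose trajectories must begin and end there. Let $n_{\min}$ and $n_{\max}$ be the smallest and largest station sizes.

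The robots of a station share a nonempty action set of at most $M$ feasible trajectories, where $M\ge2$. A \emph{plan} $p=(p_1,\dots,p_n)$ assigns an action to each robot. For $Q\subseteq R$, the \emph{partial plan} $p_Q$ keeps only the robots in $Q$, and $p_{-S}=p_{R\setminus S}$.

Each task $j$ has a location and a time window. A robot \emph{serves} $j$ in a step of this window if it stays at that location during the step. The vector $c_j(p_Q)$ lists the numbers of robots serving $j$ in the steps of the window. The task yields a value $v_j(p_Q)\in[0,\bar v_j]$, which is a nondecreasing function of $c_j(p_Q)$ and is zero when nobody serves the task. The objective and its optimum are
\[
f(p)=\sum_jv_j(p),\qquad f^*=\max_pf(p).
\]
We assume that $f^*>0$.

\begin{definition}[Threshold task]
Let $k_j$ be a positive integer. Task $j$ is \emph{simultaneous} if it is completed exactly when some entry of $c_j$ is at least $k_j$. It is \emph{cumulative} if it is completed exactly when the entries of $c_j$ sum to at least $k_j$. In both cases it yields $\bar v_j$ when completed and zero otherwise, and we call it a \emph{threshold task}. Throughout, $k$ is an upper bound on the thresholds $k_j$.
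\end{definition}

A \emph{crew} of a threshold task $j$ in $p$ is an inclusion-minimal set $C$ such that $p_C$ completes $j$. Every crew has at most $k$ members.

Let $W$ be the maximum, over all actions, of the sum of $\bar v_j$ over the tasks that the action serves. Then $f^*\le nW$. We measure the imbalance of an instance by
\begin{equation}\label{eq:kappa}
\kappa=\min\left\{\frac n{n_{\min}},\ \frac{nW}{f^*}\right\}\ge1.
\end{equation}
For a single station, $\kappa=1$. If each station holds a fixed fraction of the team, $\kappa$ is bounded whatever the task values are.

\section{Game Theory Preliminaries}\label{sec:prelim}

A \emph{monotone potential} is a function $\phi$ on partial plans that vanishes on the empty plan and does not decrease when a robot is added. The utilities $U_i(p)=\phi(p)-\phi(p_{-i})$ define a potential game with potential $\phi$. We write $\phi_{\max}=\max_p\phi(p)$.

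In each round of LLL with noise $\epsilon>0$, a uniformly random robot $i$ replaces its action by a random action $a$, drawn with probability proportional to $\exp(U_i(a,p_{-i})/\epsilon)$. We denote the plan in round $t$ by $p(t)$. The transition matrix $P$ is reversible with respect to the distribution $\mu(p)\propto e^{\phi(p)/\epsilon}$ \cite{Blume}. More precisely, $P=\frac1n\sum_iP_i$, where $P_i$ resamples $p_i$ from $\mu(\cdot\mid p_{-i})$. Since $\mu$ is stationary,
\begin{equation}\label{eq:stat}
P^t(p,p')\le\mu(p')/\mu(p)\qquad\text{for all }p,p',t.
\end{equation}

For a coalition $S\subseteq R$, its current contribution and its best possible contribution are
\[
L_S(p)=\phi(p)-\phi(p_{-S}),\qquad G_S(p)=\max_{q_S}\phi(q_S,p_{-S})-\phi(p_{-S}).
\]
A \emph{packing} is a family of weights $\alpha_S\ge0$ such that $\sum_{S\ni i}\alpha_S\le1$ for every robot $i$. Given a packing and a level $B>0$, the \emph{coalitional regret} of $p$ is
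\begin{equation}\label{eq:reg}
\Reg(p)=\sum_S\alpha_S\bigl(\min\{B,G_S(p)\}-L_S(p)\bigr)_+.
\end{equation}
Thus, $\Reg(p)$ measures what the coalitions could gain by replanning jointly, when contributions above $B$ are disregarded.

\section{Game Design}\label{sec:design}

\subsection{Action Sets}
The \emph{minimal action sets} of \cite{YBA} discard dominated trajectories and preserve the optimum over all feasible trajectories \cite[Lemma 1]{YBA}. We speak of \emph{prescribed action sets} when the robots of a station may be restricted to any given list of feasible trajectories. Our guarantees hold in both cases. The lower bounds use the following encoding.

\begin{example}\label{ex:sets}
Take one station and a neighboring cell. Place tasks $1,\dots,m$ at the station, where the window of task $j$ is the single step from time $2j-2$ to time $2j-1$. For $F\subseteq[m]$, consider the trajectory that is at the station at all even times, and at time $2j-1$ is at the station if $j\in F$ and at the neighboring cell otherwise. It serves exactly the tasks in $F$. Appending $2\lceil\log_2K\rceil$ steps without tasks gives $K$ distinct trajectories that serve $F$. Hence, any list of subsets of $[m]$, with repetitions, can be prescribed as the action set. Task $j$ is completed when at least $k_j$ robots choose sets that contain it.
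\end{example}

\subsection{Utility Design}
We consider two standard designs (e.g., \cite{MW}). Both have the form $\phi=\sum_j\phi_j$.

The \emph{marginal contribution} design, used in \cite{YBA}, has $\phi_j=v_j$. Hence, $\phi=f$.

The \emph{Shapley} design has
\begin{equation}\label{eq:hmc}
\phi_j(p_Q)=\sum_{\emptyset\ne Q'\subseteq Q}\frac{v_j(p_{Q'})}{|Q'|\binom{|Q|}{|Q'|}}.
\end{equation}
By a theorem of Hart and Mas-Colell \cite{HMC}, $\phi_j(p_Q)-\phi_j(p_{Q\setminus\{i\}})$ is the Shapley value of $i$ in the cooperative game $Q'\mapsto v_j(p_{Q'})$ on $Q$. For a threshold task, this value has a simple description. Add the robots of $Q$ in a uniformly random order, and call the robot whose arrival completes $j$, if there is one, the \emph{pivot}. The Shapley value of $i$ is $\bar v_j\Pr[i\text{ is the pivot}]$. In particular, $\phi_j$ is monotone. For a one-step window, the robots serving a completed task split its value equally. Equation~\eqref{eq:hmc} also gives $\phi_{\max}\le H_nf^*$.

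Neither design bounds the price of anarchy, however large the station is. To see this, let each of $n\ge2$ actions serve its own task of threshold one and tiny value, and let one more action serve a task of threshold two and value one. Under both designs, placing one robot on each of the first $n$ actions is a strict Nash equilibrium.

\subsection{Convoys}
In this subsection, all tasks are threshold tasks. We show that a poor plan has a large coalitional regret.

If an action $a$ serves $j$ in $w\ge1$ steps, let $d_j(a)\le k$ be the smallest number of robots that complete $j$ by all following $a$. It equals $k_j$ for a simultaneous task and $\lceil k_j/w\rceil$ for a cumulative task. On the partial plan consisting of $d$ robots that follow $a$, we have $\phi_j=\bar v_j\,g(d_j(a),d)$, where
\[
g(c,d)=\mathbf 1[d\ge c]\quad\text{(marginal contribution)},\qquad
g(c,d)=\sum_{r=c}^d\frac1r\quad\text{(Shapley)}.
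\]
Under both designs, $\phi_j$ vanishes on partial plans that do not complete $j$.

We combine convoys of different sizes. Take $D\le n_{\min}$ and numbers $\Lambda_1\ge\dots\ge\Lambda_D>\Lambda_{D+1}=0$, and set
\[
\lambda_d=\Lambda_d-\Lambda_{d+1},\qquad h=\sum_{d=1}^D\Lambda_d=\sum_{d=1}^Dd\lambda_d,\qquad\psi(c)=\sum_{d=1}^D\lambda_d\,g(c,d).
\]
Define
\begin{equation}\label{eq:alpha}
\alpha_S=\frac{\lambda_d\,n_s}{h\binom{n_s}{d}}\qquad\text{if }S\subseteq R_s\text{ and }|S|=d\in[D],
\end{equation}
and let $\alpha_S=0$ otherwise. A robot of $R_s$ belongs to a fraction $d/n_s$ of the $d$-subsets of $R_s$, so its total weight is $\sum_dd\lambda_d/h=1$. Hence, \eqref{eq:alpha} is a packing.

\begin{lemma}\label{lem:gain}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] all tasks are simultaneous, and $\psi(c)\ge1/c$ for $c\in[k]$;
\item[(ii)] $\psi(1)\ge1$, and $\psi(c)\ge1/(c-1)$ for $2\le c\le k$.
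\end{enumerate}
Let $B=g(1,D)\,k\kappa f^*/n$. Then every plan $p$ satisfies
\[
h\sum_S\alpha_S\min\{B,G_S(p)\}\ge f^*-f(p).
\]
\end{lemma}

\begin{proof}
Fix an optimal plan $q$. Let $J$ be the set of tasks completed by $q$ but not by $p$, and choose a crew $C_j$ in $q$ for each $j\in J$. We first show that
\begin{equation}\label{eq:crew}
\sum_{i\in C_j}\psi(d_j(q_i))\ge1.
\end{equation}
For a simultaneous task, the sum equals $k_j\psi(k_j)$, which is at least one under either hypothesis. For a cumulative task, hypothesis (ii) is in force, and \eqref{eq:crew} is immediate if some $d_j(q_i)$ equals one. Otherwise, let $q_i$ serve $j$ in $w_i$ steps. Then $(d_j(q_i)-1)w_i<k_j$, so $\psi(d_j(q_i))\ge w_i/k_j$. Since $\sum_{i\in C_j}w_i\ge k_j$, we obtain \eqref{eq:crew}.

Now let $S\subseteq R_s$ have size $d\le D$, and let $i\in R_s$. Starting from $p_{-S}$, send all of $S$ along $q_i$. No $\phi_j$ decreases. For $j\in J$ with $i\in C_j$, the potential $\phi_j$ rises from zero to at least $\bar v_jg(d_j(q_i),d)$. Averaging over $i\in R_s$ gives
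\[
G_S(p)\ge\Gamma_{s,d}:=\frac1{n_s}\sum_{j\in J}\bar v_j\sum_{i\in C_j\cap R_s}g(d_j(q_i),d).
\]
Crews have at most $k$ members, and each $q_i$ serves tasks of total value at most $W$. Therefore $\Gamma_{s,d}\le g(1,D)\min\{kf^*/n_{\min},W\}\le B$, by \eqref{eq:kappa}. Using \eqref{eq:alpha} and \eqref{eq:crew},
\[
h\sum_S\alpha_S\min\{B,G_S(p)\}\ge\sum_{s,d}\lambda_dn_s\Gamma_{s,d}
=\sum_{j\in J}\bar v_j\sum_{i\in C_j}\psi(d_j(q_i))\ge\sum_{j\in J}\bar v_j\ge f^*-f(p).\qedhere
\]
\end{proof}

It remains to bound what the convoy members give up. This is where the two designs differ. Under marginal contribution, each member of a crew can be charged the full value of its task. Under the Shapley design, that value is essentially charged once.

\begin{lemma}\label{lem:mc}
Consider the marginal contribution design with $n_{\min}\ge k$. Let
\begin{equation}\label{eq:rho}
\rho=\begin{cases}1+kH_k&\text{if all tasks are simultaneous},\\1+k(1+H_{k-1})&\text{otherwise}.\end{cases}
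\end{equation}
For $B=k\kappa f^*/n$, there is a packing such that $f(p)\ge f^*/\rho-\Reg(p)$ for all $p$.
\end{lemma}

\begin{proof}
Take $D=k$. In the first case, let $\Lambda_d=1/d$. In the second, let $\Lambda_1=1$ and $\Lambda_d=1/(d-1)$ for $2\le d\le k$. Since $\psi(c)=\Lambda_c$, Lemma~\ref{lem:gain} applies, and $\rho=1+kh$.

Choose a crew in $p$ for each task that $p$ completes. Removing $S$ loses the task only if $S$ meets this crew, and such coalitions have total weight at most $k$. Hence, $\sum_S\alpha_SL_S(p)\le kf(p)$. With Lemma~\ref{lem:gain}, this gives $h\Reg(p)\ge f^*-\rho f(p)$. The claim follows because $h\le\rho$.
\end{proof}

\begin{lemma}\label{lem:sh}
Consider the Shapley design with $n_{\min}\ge9k^2(H_k+3)$. For $B=H_{3k+1}k\kappa f^*/n$, there is a packing such that $f(p)\ge f^*/(H_k+5)-\Reg(p)$ for all $p$.
\end{lemma}

\begin{proof}
Take $D=3k+1$. Let $\Lambda_1=1$, let $\Lambda_d=1/(d-1)$ for $2\le d\le k$, and let $\Lambda_d=1/k$ for $k<d\le D$. Then $h=H_k+3$ and $\psi(c)=\sum_{r=c}^D\Lambda_r/r$. Clearly $\psi(1)\ge1$. By convexity, $\sum_{r=k+1}^{3k+1}1/r\ge1$, so for $2\le c\le k$,
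\[
\psi(c)\ge\sum_{r=c}^k\frac1{r(r-1)}+\frac1k=\frac1{c-1}.
\]
Thus, Lemma~\ref{lem:gain} applies.

Fix $s$ and $d\le D$. Draw distinct robots $i_1,\dots,i_d$ uniformly from $R_s$, and put $S_r=\{i_1,\dots,i_r\}$. We remove these robots one at a time. Each removal lowers $\phi$ by the Shapley utility of the removed robot among those still present. Therefore,
\begin{equation}\label{eq:tele}
\E L_{S_d}(p)=\sum_{r=0}^{d-1}\frac1{n_s-r}\sum_j\bar v_j\Pr[\,j\text{ has a pivot in }R\setminus S_r\text{ and it belongs to }R_s\,].
\end{equation}
Only tasks completed by $p$ contribute. For such a task $j$, draw a uniform order of $R$ independently of $S_r$, and use its restriction as the order of $R\setminus S_r$. Let $\pi_j$ be the pivot in the full order. Let $C_j$ be a crew, determined by that order, among the robots up to and including $\pi_j$. Then $\pi_j\in C_j$, and $\pi_j$ remains the pivot whenever $S_r$ misses $C_j$. The probability in \eqref{eq:tele} is thus at most
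\[
\Pr[\pi_j\in R_s]+\frac D{n_{\min}}\,\E|C_j\cap R_s|.
\]
The sum of this bound over all stations is at most $1+kD/n_{\min}$. Also, $n_s/(n_s-r)\le n_{\min}/(n_{\min}-D)$. Hence,
\[
\sum_sn_s\,\E L_{S_d}(p)\le d\beta f(p),\qquad\text{where }\beta=\frac{n_{\min}+kD}{n_{\min}-D}.
\]
By \eqref{eq:alpha}, $\sum_S\alpha_SL_S(p)\le\beta f(p)$. Since $D\le4k$ and $h\ge4$, we have $\beta-1\le8k^2/(9k^2h-4k)\le1/h$. With Lemma~\ref{lem:gain}, we obtain $h\Reg(p)\ge f^*-(h+2)f(p)$, which implies the claim.
\end{proof}

\section{Learning Dynamics}\label{sec:learn}

We first show that LLL has small coalitional regret, although only one robot moves in each round. The result holds for every monotone potential and uses nothing about tasks or stations.

\begin{theorem}\label{thm:regret}
Let $\phi$ be a monotone potential for $n$ agents with at most $M$ actions each. For every packing, all $B,\epsilon>0$, every initial plan, and every $N\ge1$, LLL satisfies
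\begin{equation}\label{eq:main}
\frac1N\sum_{t=0}^{N-1}\E\,\Reg(p(t))\le4\epsilon n\ln M+\frac{6nBe^{B/\epsilon}}N\left(n\ln M+\frac{\phi_{\max}}\epsilon\right).
\end{equation}
\end{theorem}

\begin{proof}
For a distribution $\nu$ on plans, let $u=\sqrt{\nu/\mu}$ and
\[
\mathcal E_i(\nu)=\sum_{p_{-i}}\min_{c\in\mathbb R}\sum_{p_i}\mu(p)\,(u(p)-c)^2.
\]
This is the expected conditional variance of $u$ under $\mu$, given $p_{-i}$.

\emph{Step 1: the quantities $\mathcal E_i$ are small on average.} Let $\E_i$ denote expectation under $\mu$ given $p_{-i}$, and put $\sigma=(\E_iu^2)^{1/2}$. The density of $\nu P_i$ with respect to $\mu$ is $\sigma^2$. From $\ln x\ge1-1/x$,
\[
\E_i\bigl[u^2\ln(u^2/\sigma^2)\bigr]\ge2\sigma^2-2\sigma\E_iu\ge\sigma^2-(\E_iu)^2.
\]
Taking expectations gives $\KL(\nu\|\mu)-\KL(\nu P_i\|\mu)\ge\mathcal E_i(\nu)$. Let $\nu_t$ be the law of $p(t)$. By convexity of relative entropy,
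\[
\KL(\nu_t\|\mu)-\KL(\nu_{t+1}\|\mu)\ge\frac1n\sum_i\mathcal E_i(\nu_t).
\]
Since $\mu(p)\ge M^{-n}e^{-\phi_{\max}/\epsilon}$ for every $p$, summing over $t$ yields
\begin{equation}\label{eq:budget}
\sum_{t=0}^{N-1}\sum_i\mathcal E_i(\nu_t)\le n\left(n\ln M+\phi_{\max}/\epsilon\right).
\end{equation}

\emph{Step 2: a truncated comparison.} Fix $\nu$, a coalition $S$, and the actions $z=p_{-S}$ of the other agents. Let $y$ range over the product $Y$ of the action sets of $S$. Abbreviate $u(y)=u(y,z)$ and $L(y)=L_S(y,z)$. By monotonicity, $L(y)\ge0$. We have $\mu(y,z)=\omega e^{L(y)/\epsilon}$, where $\omega>0$ does not depend on $y$. Define the truncated weights
\[
m(y)=\omega\,e^{\min\{B,L(y)\}/\epsilon}.
\]
They satisfy $\omega\le m(y)\le\mu(y,z)$ and $m(y)\le\omega e^{B/\epsilon}$.

Let $\bar u$ be the unweighted mean of $u$ over $Y$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} for the uniform measure on $Y$ states that
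\[
\sum_y(u(y)-\bar u)^2\le\sum_{i\in S}\sum_{y_{-i}}\min_c\sum_{y_i}(u(y)-c)^2.
\]
Let $\Delta_z=\sum_ym(y)(u(y)-\bar u)^2$. We use $m\le\omega e^{B/\epsilon}$, then the displayed inequality, and then $\omega\le\mu(\cdot,z)$. Summing over $z$ gives
\begin{equation}\label{eq:delta}
\sum_z\Delta_z\le e^{B/\epsilon}\sum_{i\in S}\mathcal E_i(\nu).
\end{equation}

\emph{Step 3: the regret of one coalition.} The regret of $S$ at $(y,z)$ is
\[
r(y)=\bigl(\min\{B,G_S(y,z)\}-L(y)\bigr)_+=\max_{y'}\min\{B,L(y')\}-\min\{B,L(y)\}.
\]
Thus $0\le r\le B$ and $\min_yr(y)=0$. The normalized weights $m$ form the distribution $e^{-r/\epsilon}/Z$, where $Z\ge1$. Its entropy equals $\ln Z$ plus the mean of $r/\epsilon$, and is at most $\ln|Y|$. Consequently,
\[
\sum_ym(y)r(y)\le\eta\sum_ym(y),\qquad\text{where }\eta=\min\{B,\ \epsilon|S|\ln M\}.
\]
Write $\nu(z)=\sum_y\nu(y,z)$. Since $m(y)u(y)^2\le\nu(y,z)$, we have $\bar u^2\sum_ym(y)\le2\nu(z)+2\Delta_z$. Moreover, $r(y)>0$ implies $L(y)<B$, and then $m(y)u(y)^2=\nu(y,z)$. The truncation therefore affects no plan with positive regret, and
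\begin{align*}
\sum_y\nu(y,z)r(y)=\sum_ym(y)u(y)^2r(y)
&\le2\bar u^2\eta\sum_ym(y)+2B\Delta_z\\
&\le4\eta\,\nu(z)+6B\Delta_z.
\end{align*}
By \eqref{eq:delta}, the expected regret of $S$ under $\nu$ is at most
\[
4\epsilon|S|\ln M+6Be^{B/\epsilon}\sum_{i\in S}\mathcal E_i(\nu).
\]

Finally, multiply by $\alpha_S$ and sum over $S$. The packing condition gives
\[
\E_\nu\Reg\le4\epsilon n\ln M+6Be^{B/\epsilon}\sum_i\mathcal E_i(\nu).
\]
Averaging over $\nu=\nu_0,\dots,\nu_{N-1}$ and using \eqref{eq:budget} proves \eqref{eq:main}.
\end{proof}

The exponential factor in \eqref{eq:main} involves $B$, whereas $\phi_{\max}$ enters only linearly. In our applications, $B$ is a constant multiple of one robot's share $f^*/n$ of the optimum.

\subsection{Convergence Rate}
Throughout this subsection, $\theta\in(0,1)$, the initial plan is arbitrary, and
\begin{equation}\label{eq:noise}
\epsilon=\frac{\theta f^*}{n\ln M},\qquad N(b)=\left\lceil12\,b\,\theta^{-2}\,n\,M^{b/\theta}\ln M\right\rceil.
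\end{equation}
For fixed $b$ and $\theta$, a run of $N(b)$ rounds asks each robot for an expected number of updates that is polynomial in $M$ and does not grow with $n$.

\begin{corollary}\label{cor:transfer}
Suppose that, for some packing and $B=bf^*/n$, every plan satisfies $f(p)\ge\gamma f^*-\Reg(p)$.
\begin{enumerate}
\item[(a)] If $\phi_{\max}\le\Phi f^*$ with $\Phi\ge1$, then for all $N\ge\Phi N(b)$,
\[
\frac1N\sum_{t=0}^{N-1}\E f(p(t))\ge(\gamma-5\theta)f^*.
\]
\item[(b)] If $\phi=f$, then for all $t$,
\[
\Pr\bigl[f(p(t))<(\gamma-8\theta)f^*\bigr]\le(1-\theta)^{\lfloor t/N(b)\rfloor}+M^{-n}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first term on the right of \eqref{eq:main} equals $4\theta f^*$. We have $e^{B/\epsilon}=M^{b/\theta}$ and $n\ln M+\phi_{\max}/\epsilon\le2\Phi\theta^{-1}n\ln M$, so the second term is at most $\theta f^*$. This proves (a).

For (b), we may assume that $\gamma>8\theta$. Call a plan \emph{good} if its value is at least $(\gamma-6\theta)f^*$. By (a) with $\Phi=1$, from any initial plan there is a round $t<N(b)$ with $\E f(p(t))\ge(\gamma-5\theta)f^*$. Since $f\le f^*$, the plan in that round is good with probability at least $\theta$. By the Markov property, the probability that no good plan has been visited by round $t$ is at most $(1-\theta)^{\lfloor t/N(b)\rfloor}$.

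Condition on the time and the plan of the first such visit. By \eqref{eq:stat}, each plan of value below $(\gamma-8\theta)f^*$ has probability at most $e^{-2\theta f^*/\epsilon}=M^{-2n}$ in any subsequent round. There are at most $M^n$ plans, so (b) follows.
\end{proof}

Our next result gives a finite-time guarantee for the game of \cite{YBA}.

\begin{theorem}\label{thm:mc}
Suppose that all tasks are threshold tasks with thresholds at most $k$, and that $n_{\min}\ge k$. Let $\rho$ be as in \eqref{eq:rho}. With marginal contribution utilities and the noise in \eqref{eq:noise}, LLL satisfies, for all $t$,
\[
\Pr\left[f(p(t))<\left(\frac1\rho-8\theta\right)f^*\right]\le(1-\theta)^{\lfloor t/N(k\kappa)\rfloor}+M^{-n}.
\]
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:transfer}(b) to Lemma~\ref{lem:mc}.
\end{proof}

For $k=1$, we recover the factor two that is familiar from submodular games \cite{Vetta}. For simultaneous tasks with $k=2$, the factor is four. This class contains Example~3 of \cite{YBA}, whose price of anarchy is unbounded. For large $k$, the Shapley design removes a factor of about $k$.

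\begin{theorem}\label{thm:sh}
Suppose that all tasks are threshold tasks with thresholds at most $k$, and that $n_{\min}\ge9k^2(H_k+3)$. With Shapley utilities and the noise in \eqref{eq:noise}, LLL satisfies, for all $N\ge H_n\,N(H_{3k+1}k\kappa)$,
\[
\frac1N\sum_{t=0}^{N-1}\E f(p(t))\ge\left(\frac1{H_k+5}-5\theta\right)f^*.
\]
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:transfer}(a), with $\Phi=H_n$, to Lemma~\ref{lem:sh}.
\end{proof}

The robots obtain this value in expectation by dispatching at a uniformly random round of the run. Both theorems count rounds and do not include the cost of evaluating utilities. Since they hold for every $\theta\in(0,1)$, it suffices to know $f^*$ up to a constant factor. A convoy of $k$ robots completes every task on its route, so $W\le f^*\le nW$, and there are only $O(\log n)$ scales to try.

The exponent of $M$ must grow with $k$. Suppose that the only task is simultaneous, has threshold $k\ge2$, and is served by just one of $M$ actions, which no robot uses initially. All updates are uniform until $k-1$ robots use that action. Hence, the task is completed by round $t$ with probability at most $t(n/M)^{k-1}$.

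We next allow arbitrary monotone value functions and stations with as few as one robot. Here the coalitions are geographic. The proof uses the shifting technique \cite{HM}, and is related in spirit to results for coordination games on amenable graphs \cite{HRT}.

\begin{theorem}\label{thm:local}
Let the task values be arbitrary as in Section~\ref{sec:prob}, and let $b=n_{\max}\lceil T/\theta\rceil^2\,nW/f^*$. With marginal contribution utilities and the noise in \eqref{eq:noise}, LLL satisfies, for all $t$,
\[
\Pr\bigl[f(p(t))<(1-12\theta)f^*\bigr]\le(1-\theta)^{\lfloor t/N(b)\rfloor}+M^{-n}.
\]
\end{theorem}

\begin{proof}
Let $\ell=\lceil T/\theta\rceil$. For each $\ell\times\ell$ square of $\mathbb Z^2$ that contains a station, give weight $\ell^{-2}$ to the set $S$ of robots stationed in it. Weights are added when several squares give the same set. Every robot lies in $\ell^2$ squares, so this is a packing.

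All robots that can serve task $j$ are stationed in a square box $X_j$ of side at most $T+1$ centered at the task. At least $(\ell-T)^2$ of the $\ell\times\ell$ squares contain $X_j$, and at most $(\ell+T)^2$ meet it. Let $q$ be optimal, and let $S$ come from a square $X$. Replanning $S$ according to $q$ shows that
\[
G_S(p)\ge\sum_{j:X_j\subseteq X}v_j(q).
\]
Every task with a positive term here is served in $q$ by a robot of $S$. The sum is thus at most $|S|W\le bf^*/n=B$. Also, $L_S(p)\le\sum_{j:X_j\cap X\ne\emptyset}v_j(p)$. Summing over the squares and using $f(p)\le f^*$,
\[
\Reg(p)\ge(1-\theta)^2f^*-(1+\theta)^2f(p)\ge(1-4\theta)f^*-f(p).
\]
Apply Corollary~\ref{cor:transfer}(b) with $\gamma=1-4\theta$.
\end{proof}

We may always take $M\le9^T$. Hence, for fixed $\theta$, we have $N(b)=O(n)$ whenever $T$, $n_{\max}$, and $nW/f^*$ are bounded, regardless of the size of the environment.

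\subsection{Limits of Learning and Computation}
We now show that the constant $1+kH_k$ in Theorem~\ref{thm:mc} cannot be improved for prescribed action sets. A single instance and initial plan work for all noise levels.

\begin{theorem}\label{thm:trap}
Fix $k\ge1$ and $\xi\in(0,1)$. For all sufficiently large $n$, there are an instance of size polynomial in $n$ and an initial plan with the following properties. The instance has one station, prescribed action sets, and simultaneous tasks with thresholds at most $k$. For every $\epsilon>0$ and every $t\le n^n$, LLL with marginal contribution utilities satisfies
\[
\Pr\left[f(p(t))>\frac{f^*}{1+(1-\xi)kH_k}\right]\le\frac1n.
\]
\end{theorem}

\begin{proof}
Let $c=\xi^2/(24k)$ and $K=(2n)^{\lceil6k^2/c\rceil+2}$. We use Example~\ref{ex:sets}. The actions are $a_1,\dots,a_n$ and $K$ copies of each of $b_1,\dots,b_n$. There are two families of tasks.
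\begin{itemize}
\item For each ordered pair $(F,F')$ of $k$-subsets of $[n]$, there is a task of threshold $k$ and value $n/\binom nk^2$. It is served by the $b_i$ with $i\in F$ and the $a_i$ with $i\in F'$.
\item For each $d\in[k]$ and each $d$-subset $F$ of $[n]$, there is a task of threshold $d$ and value $(1-\xi)kn/\bigl(d\binom nd\bigr)$. It is served by the $a_i$ with $i\in F$.
\end{itemize}
The plan $(a_1,\dots,a_n)$ completes all tasks, so $f^*=n(1+(1-\xi)kH_k)$. We start from $(b_1,\dots,b_n)$, which has value $n$. We must show that $\Pr[f(p(t))>n]\le1/n$.

\emph{Values near the initial plan.} Call an index $i$ \emph{vacant} if no robot uses a copy of $b_i$. Suppose that $p$ has $xn$ vacant indices. Let $X$ be the set of indices $i$ for which at least two robots use copies of $b_i$. Let $m_i$ robots use $a_i$, and let $Y=\{i:m_i>0\}$. Counting robots gives
\[
|X|+|Y|\le|X|+\sum_im_i\le xn.
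\]
A task $(F,F')$ is incomplete if $F$ contains a vacant index, $F$ misses $X$, and $F'$ misses $Y$. By the Bonferroni inequality and a union bound, the fraction of such pairs is at least
\[
kx-\binom k2x^2-k(k-1)x\frac{|X|}{n-1}-k^2x\frac{|Y|}n\ \ge\ kx-2k^2x^2.
\]
A task $F$ of size $d$ in the second family is completed only if $F$ contains an index with $m_i\ge d$ or two indices of $Y$. The fraction of such sets is at most $\frac dn|\{i:m_i\ge d\}|+\binom d2x^2$. The second family therefore yields at most $(1-\xi)k\sum_im_i+k^3x^2n$. Altogether,
\[
f(p)\le n\,(1-\xi kx+3k^3x^2).
\]
Put $x_0=\xi/(6k^2)$. For $x\le x_0$, we obtain $f(p)\le n(1-\xi kx/2)$. Call $p$ a \emph{boundary plan} if it has exactly $\lfloor x_0n\rfloor$ vacant indices. For large $n$, we have $\lfloor x_0n\rfloor\ge x_0n/2$, so boundary plans have value at most $n-cn$. The number of vacant indices increases by at most one per round. Hence, $f(p(t))\le n$ until a boundary plan is visited.

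\emph{Case 1: $\epsilon\le c/(3\ln(2n))$.} Identify the copies of each $b_i$. This gives a Markov chain on $(2n)^n$ states whose stationary weights are $K^{\beta(p)}e^{f(p)/\epsilon}$, where $\beta(p)$ counts the robots using $b$-actions. The initial plan has $\beta=n$. By \eqref{eq:stat} for this chain, each boundary state has probability at most $e^{-cn/\epsilon}\le(2n)^{-3n}$ in each round. The probability of visiting the boundary within $n^n$ rounds is at most $n^n(2n)^{-2n}\le1/n$.

\emph{Case 2: $\epsilon>c/(3\ln(2n))$.} The tasks served by $a_i$ have total value at most $k+k^2\le2k^2$, and all utilities are nonnegative. From any plan, an updating robot thus chooses an $a$-action with probability at most $e^{2k^2/\epsilon}/K\le n^{-2}$. Considering the latest update of each robot, the probability that some robot uses an $a$-action in round $t$ is at most $1/n$. If none does, only tasks of the first family are completed, and $f(p(t))\le n$.
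\end{proof}

Consider single-station instances with prescribed action sets and simultaneous tasks of threshold at most $k$. By Theorems~\ref{thm:mc} and~\ref{thm:trap}, the supremum of the fractions that LLL with marginal contribution utilities guarantees, from every initial plan and in polynomially many rounds, is exactly $1/(1+kH_k)$.

Finally, we compare Theorem~\ref{thm:sh} with arbitrary polynomial-time planners. We use a form of Label Cover that originates in \cite{Feige} and was used for concave coverage problems in \cite{DMMS,BFF}. An instance consists of a regular $k$-uniform hypergraph $(V,E)$, alphabets $\Sigma$ and $\Sigma'$, and maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e\in E$. A labeling $\sigma:V\to\Sigma$ \emph{strongly satisfies} $e$ if the $k$ labels $\pi_{e,v}(\sigma(v))$ all agree. It \emph{weakly satisfies} $e$ if two of them agree. By \cite[Proposition 3.2]{BFF}, for all fixed $k\ge2$ and $\delta>0$, there is a fixed alphabet $\Sigma'$ for which it is NP-hard to distinguish the following cases.
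\begin{itemize}
\item YES: some labeling strongly satisfies all edges.
\item NO: no labeling weakly satisfies more than a fraction $\delta$ of the edges.
\end{itemize}
Our reduction follows the pattern of those papers. Threshold values are not concave, so we average the gadget over many densities to prevent a plan from profiting by concentrating its robots.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $\gamma>1/H_k$. It is NP-hard to find a plan of value at least $\gamma f^*$ for instances with one station, explicitly listed prescribed action sets, and threshold tasks with one-step windows and thresholds at most $k$.
\end{theorem}

\begin{proof}
We use constants $I$, $Q$, and $\delta$, chosen at the end. Given a Label Cover instance, take $n=|V|$ robots and one action for each pair $(v,a)\in V\times\Sigma$. For $i\in[I]$, let $\mathbb P_i$ be the law of a random set $Z\subseteq\Sigma'$ that contains each label independently with probability $2^{-i}$. For each $e\in E$, $i\in[I]$, $Z\subseteq\Sigma'$, and nonempty $F\subseteq e$, create a task with threshold $|F|$ and value
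\[
\frac{2^i\,\mathbb P_i(Z)}{|E|\,I}\cdot\frac1{|F|\binom k{|F|}}.
\]
Action $(v,a)$ serves this task if $v\in F$ and $\pi_{e,v}(a)\in Z$. By Example~\ref{ex:sets}, this is a DTE instance of polynomial size.

For a plan $p$, let $w_e(Z)$ be the sum of $1/\bigl(|F|\binom k{|F|}\bigr)$ over the sets $F$ whose tasks for $e$ and $Z$ are completed. Then $w_e(Z)\le H_k$, and $f(p)$ is the average over the edges of
\[
f_e=\frac1I\sum_{i=1}^I2^i\,\E_{Z\sim\mathbb P_i}w_e(Z)\le2^IH_k.
\]

In the YES case, put one robot on $(v,\sigma(v))$ for each $v$. Then $w_e(Z)=H_k$ whenever $Z$ contains the common label of $e$. Hence, $f^*\ge H_k$.

In the NO case, fix any plan. Let $m_e$ be the number of robots using actions $(v,a)$ with $v\in e$. By regularity, the average of $m_e$ is $k$. For a given edge $e$, say that a robot on $(v,a)$ with $v\in e$ \emph{uses} the label $\pi_{e,v}(a)$ at $v$. Call $e$ \emph{colliding} if some label is used at two of its vertices.

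Suppose that $e$ is not colliding. If $Z$ contains no used label, then $w_e(Z)=0$. If it contains exactly one, used by $m$ robots at a vertex $v$, then the completed sets $F$ contain $v$ and have size at most $m$. In that case,
\[
w_e(Z)\le\sum_{d=1}^{\min\{m,k\}}\frac{\binom{k-1}{d-1}}{d\binom kd}\le\frac mk.
\]
Under $\mathbb P_i$, the set $Z$ contains two or more used labels with probability at most $\min\{1,4^{-i}m_e^2\}$. Summing two geometric series, we obtain
\[
f_e\le\frac{m_e}k+\frac{H_k}I\sum_{i=1}^I\min\{2^i,2^{-i}m_e^2\}\le\frac{m_e}k+\frac{4H_km_e}I.
\]

It remains to count the colliding edges. At most a fraction $k/Q$ of all edges have $m_e>Q$. Label each vertex $v$ independently by the label $a$ of a uniformly random robot among those on actions $(v,a)$, and label it arbitrarily if there are none. A colliding edge with $m_e\le Q$ is weakly satisfied with probability at least $Q^{-2}$. Such edges therefore form a fraction at most $\delta Q^2$ of $E$. Consequently,
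\[
f^*\le1+\frac{4kH_k}I+2^IH_k\left(\frac kQ+\delta Q^2\right).
\]
Choose $I$ large, then $Q$ large, and then $\delta$ small, so that the right side is less than $\gamma H_k$. A plan of value at least $\gamma f^*$ then distinguishes the two cases.
\end{proof}

The instances in Theorem~\ref{thm:hard} have $\kappa=1$, and their Shapley utilities are equal shares, which are easy to evaluate. For fixed $k$ and large teams, LLL thus attains on this class an approximation factor arbitrarily close to $H_k+5$, in expectation and in polynomial time. Every factor below $H_k$ is NP-hard.

\section{Conclusion}\label{sec:conc}

We bounded the coalitional regret of log-linear learning in games with a monotone potential, and used this bound to obtain finite-time guarantees for cooperative tasks, where the price of anarchy gives none. For bounded thresholds, balanced and sufficiently large stations, and suitably scaled noise, LLL secures a constant fraction of the optimum. The number of rounds is linear or nearly linear in the team size and polynomial in the number of actions. For simultaneous tasks and prescribed action sets, the worst-case factor under marginal contribution utilities is exactly $1+kH_k$. The factor under Shapley utilities is within an additive constant of the NP-hardness bound $H_k$.

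Several questions remain. The minimal action sets allow robots that meet to exchange the rest of their routes, and this may lead to better constants than those possible for prescribed sets. We do not know whether the dependence on the imbalance $\kappa$ can be removed, for instance by varying the noise over time. The exponents in our bounds are also large, and reducing them would bring the theory closer to the short runs reported in \cite{YBA}.

\end{document}
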